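# Learnable Counterfactuals in Newcomblike Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Newcomblike environment, rewards depend on the agent's policy. The regret for not taking an action therefore depends on what would have been predicted had the agent taken it. Causal and evidential decision theory give two answers, and many compromises have been proposed. We determine which answers can be learned by any algorithm. We work in finite episodic processes with bounded returns and measure regret against changes at a single state.

A continuous counterfactual rule is learnable exactly when it agrees with Bayesian conditioning under priors of every mean. Its worst-case regret is then of order √T, and otherwise it is linear. Among rules that move the prediction a random, policy-independent fraction of the way towards the action, the learnable ones are exactly those whose fraction has a Beta(1, θ) distribution, together with the causal and evidential limits.

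This family also describes all agents that satisfy a dominance condition, which compares an agent with fixed actions across finitely many problems at every common level of predictor responsiveness. An agent satisfies it if and only if it has sublinear regret for this family in all continuous processes. The parameter may drift with time, but it is the same in every process and can be read off from Newcomb's problem.

## 1 Introduction

An automated negotiator whose code is public is treated according to the policy it runs. Suppose it looks back and asks whether it should have refused every low offer. The answer depends on whether its counterparts would have seen the refusals coming.

Newcomb's problem (Nozick, 1969) isolates this question. An agent may take an opaque box alone, or take it together with a small bonus. A predictor has put a large prize in the box if it expects the agent to forgo the bonus. Causal decision theory holds the prediction fixed and takes the bonus ("two-boxing"). Evidential decision theory lets the prediction follow the action and forgoes it ("one-boxing").

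Bell, Linsefors, Oesterheld and Skalse (2021) model such problems as Newcomblike decision processes (NDPs). They prove that value-based agents can only converge to ratifiable policies, which is the causal answer, and that such agents may fail to converge at all. This describes one family of algorithms. We ask which decision theories can be followed by any learning algorithm, convergent or not.

Section 3 represents a decision theory by a rule saying what the predictor would have seen under another action, and characterises the continuous rules for which regret can be made sublinear. Among rules that adjust only the probability of that action, as a random function of that probability, essentially a single one-parameter family survives. It joins the causal rule to the evidential rule, and it is learned by running a bandit algorithm through Dirichlet noise. Weighted averages of the two classical rules are not learnable.

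Section 4 assumes no counterfactual rule. It starts from a dominance condition on an arbitrary agent and arrives at the same family. Section 5 shows that, for such agents, convergence of the policy in one particular three-action problem leaves only the two ends of the family.

### 1.1 Related work

The two ends are well studied. They correspond to external regret and to policy regret (Arora et al., 2012), which can be incompatible (Arora et al., 2018). In performative prediction (Perdomo et al., 2020) they correspond to stability and optimality. Farina and Perdomo (2026) show that no-regret algorithms produce stable mixtures without any continuity assumption. Mandal (2026) proves a per-state version for reinforcement learning. Our upper bound extends this kind of guarantee from the causal rule to every learnable rule. Cooper et al. (2024) relate causal choice to ex ante optimality through self-locating beliefs, without learning.

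Nozick (1993) and MacAskill (2016) propose weighted averages of causal and evidential value. Alger and Weibull (2013, 2016) study agents who evaluate an action as if others copied it with some probability. Halpern and Pass (2018) let opponents react to deviations, and use a worst-case notion of dominance related to ours. We know of no earlier classification of such compromises by learnability.

Several of our tools are borrowed. The contrast between counterfactual and conditional probability is that of Lewis (1976). Theorem 2 follows the pattern that links regret to fixed points (Blackwell, 1956; Hazan and Kale, 2007). The Dirichlet identity in Lemma 9 is classical (Sethuraman, 1994). Lemma 10 is a two-action relative of McCloskey's characterisation of Beta(1, θ) stick-breaking (see Pitman, 1996). The minimax step in Theorem 5 is in the manner of Wald (1950).

## 2 Preliminaries

### 2.1 Newcomblike Decision Processes

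An NDP has a finite state set $S$, a set $A$ of $k\ge2$ actions, and an initial distribution. Its transition and reward distributions depend measurably on the state, the action and the agent's policy $\pi\in\Delta(A)^S$. We use an episodic version. The policy is fixed during an episode, episodes end almost surely whatever actions are taken, and the total reward of an episode lies in $[0,1]$.

An *agent* is any randomised procedure that chooses the policy $\pi_t$ for episode $t$ from its past experience. The environment responds to the chosen $\pi_t$, but does not foresee which actions will be drawn from it.

Let $J(\pi)$ be the expected return of $\pi$. Let $w_\pi(s,a)$ be the expected return of the whole episode when the environment responds to $\pi$, the action at the first visit to $s$ (if any) is $a$, and all other actions are drawn from $\pi$. The NDP is *continuous* if every $w_\pi(s,a)$ is continuous in $\pi$.

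The difference $w_\pi(s,a)-J(\pi)$ is the probability of visiting $s$ times the advantage of $a$ at $s$. Hence all these differences are non-positive exactly when $\pi$ is *strongly ratifiable* on the states it visits, meaning that it uses only actions of maximal Q-value there.

A *bandit NDP* has one state and one step. There we write $q_\pi(a)$ for $w_\pi(s,a)$. We call a bandit NDP *polynomial* if its rewards are Bernoulli and their means are polynomials in $\pi$ with rational coefficients. In examples, rewards outside $[0,1]$ are understood to be rescaled affinely. We write $e_a$ for the pure choice of $a$.

### 2.2 Counterfactual Rules

**Definition 1.** A *counterfactual rule* $K$ on $A$ assigns to each $\pi\in\Delta(A)$ and $a\in A$ a probability measure $K_a(\pi)$ on $\Delta(A)$, weakly continuous in $\pi$.

The measure $K_a(\pi)$ describes what the predictor would have seen had the agent switched from $\pi$ to $a$. Let $w^K_\pi(s,a)=\mathbb E\,w_{\pi'}(s,a)$, where $\pi'(\cdot\mid s)$ is drawn from $K_a(\pi(\cdot\mid s))$ and $\pi'$ agrees with $\pi$ elsewhere. In bandits we write $q^K_\pi(a)$. The *regret* of an agent at state $s$ of the NDP $N$ is

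$$R^K_T(N,s)=\mathbb E\Big[\max_a\sum_{t=1}^T\big(w^K_{\pi_t}(s,a)-J(\pi_t)\big)\Big]_+ ,$$

with the positive part taken inside the expectation.

We call $K$ *learnable* if in every continuous bandit NDP on $A$ some agent has $\liminf_T R^K_T/T=0$. This requirement is deliberately weak, since the agent may be tailored to the NDP.

For a probability measure $\nu$ on $[0,1]$, the *shift rule* $\nu$ draws $x\sim\nu$ and replaces $\pi$ by $(1-x)\pi+xe_a$. We call $x$ the *responsiveness* of the predictor. Shift rules include:

- the causal rule, $\nu=\delta_0$;
- the evidential rule, $\nu=\delta_1$;
- their weighted averages, $\nu=(1-z)\delta_0+z\delta_1$;
- the rule that a fixed fraction of the agent's copies follow it, $\nu=\delta_z$.

A *local rule* is more general. It is a weakly continuous Markov kernel $\kappa$ on $[0,1]$ with $\kappa(1)=\delta_1$. It replaces $\pi(a)$ by a draw from $\kappa(\pi(a))$ and keeps the odds among the other actions unchanged. Shift rules and local rules are defined on every action set.

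### 2.3 Two Examples

In **Newcomb's Problem** with bonus $b\in(0,1)$, let $u$ be the probability of one-boxing. Rewards are Bernoulli, with $q_\pi(\text{one})=u/2$ and $q_\pi(\text{two})=(u+b)/2$. At responsiveness $x$, switching to one box gains $(1-u)(x-b)/2$ and switching to two gains $u(b-x)/2$.

Let $f_T$ be the expected frequency of one-boxing in the first $T$ episodes. If $\nu$ has mean $\rho$, then

$$R^\nu_T/T\ \ge\ \tfrac12\max\{(1-f_T)(\rho-b),\ f_T(b-\rho)\}.\tag{1}$$

So an agent with sublinear regret one-boxes when $b<\rho$ and two-boxes when $b>\rho$.

In **Death in Damascus** (Gibbard and Harper, 1978) there are two actions and $q_\pi(a)=1-\pi(a)$. Pure policies earn $0$ and the optimum is $1/2$. The two counterfactual values average to $(1-\rho)/2$, so an agent with sublinear regret earns at least this much in the long run.

Intermediate rules are therefore attractive. With $\rho=1/100$, such an agent one-boxes at the customary $b=1/1000$ and earns at least $0.495$ in Death in Damascus. It remains to see whether such agents exist.

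## 3 Learnable Counterfactuals

### 3.1 A General Criterion

Let $m$ be a probability measure on $\Delta(A)$ with mean $p$, and let $mK_a=\int K_a(\pi)\,m(d\pi)$. We call $m$ *conjugate* for $K$ if

$$\pi(a)\,m(d\pi)=p(a)\,(mK_a)(d\pi)\qquad\text{for all }a.\tag{2}$$

To interpret this, draw $\pi\sim m$ and then $a\sim\pi$. Equation 2 says that conditioning on $a$ and counterfactually supposing $a$ give the same distribution over policies.

**Theorem 2.** *For a counterfactual rule $K$ on $A$, the following are equivalent.*

1. *$K$ is learnable.*
2. *Every $p\in\Delta(A)$ is the mean of a conjugate measure.*
3. *A single agent has $R_T^K(N,s)\le C\sqrt{kT\log k}$ for all $T$, at every state of every NDP with action set $A$, continuous or not. Here $C$ is an absolute constant.*

*If these fail, there are a polynomial bandit NDP and $c>0$ such that $R_T^K\ge cT$ for every agent and all $T$.*

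The proof is in Appendix A. Ordinary bandits are NDPs in which $q^K=q$, so for $T\ge k$ the rate in statement 3 is optimal up to the factor $\sqrt{\log k}$ (Auer et al., 2002).

### 3.2 The Dirichlet Rules

For $0<\rho<1$, put $\theta=1/\rho-1$ and define

$$\nu_\rho=\mathrm{Beta}(1,\theta),\qquad D_\rho(p)=\mathrm{Dirichlet}(\theta p).$$

At the ends, put $\nu_0=\delta_0$ and $D_0(p)=\delta_p$, and put $\nu_1=\delta_1$ and $D_1(p)=\sum_a p(a)\delta_{e_a}$. Then $\nu_\rho$ has mean $\rho$ and is weakly continuous in $\rho\in[0,1]$. We call these shift rules the *Dirichlet rules*, and write $R^\rho_T$ for their regret.

**Theorem 3.**

1. *Every Dirichlet rule is learnable on every action set, with conjugate measures $D_\rho(p)$.*
2. *For every other shift rule $\nu$, there are a two-action polynomial bandit NDP and $c>0$ such that $R^\nu_T\ge cT$ for every agent and all $T$.*
3. *A local rule $\kappa$ is learnable on every finite action set if and only if it is a Dirichlet rule or $\kappa(0)=\delta_1$.*

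The proof is in Appendix B. The extra rules in statement 3 coincide with the evidential rule at pure policies, and are learned by agents that use only pure policies.

The agent behind statement 1 is simple. At each state, an adversarial bandit algorithm proposes a distribution $p$. The agent draws its policy at that state from $D_\rho(p)$, acts, and reports its action and return to the algorithm. It does not model the predictor or search the policy space. We call it the *Dirichlet agent*.

For the familiar compromises, the obstruction can be written down. Let $\mu_1,\mu_2$ be the first two moments of $\nu$. Take actions $a=\pm1$, put $y=\pi(+1)-\pi(-1)$, and let

$$q_\pi(a)=y^2-(2\mu_1-\mu_2)\,ay .$$

Then $J(\pi)=(1-2\mu_1+\mu_2)y^2$. Switching to $a$ replaces $y$ by $(1-x)y+xa$, which gives

$$\tfrac12\big(q^\nu_\pi(+1)+q^\nu_\pi(-1)\big)-J(\pi)=\mu_2(1+\mu_1)-2\mu_1^2\qquad\text{for every }\pi.$$

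If this constant is non-zero, every agent has linear regret in $q$ or in $-q$. It equals $z(1-z)$ for the weighted average and $-z^2(1-z)$ for $\delta_z$.

Since $2\mu_1^2/(1+\mu_1)$ is strictly convex in $\mu_1$, the constant is also positive for every non-trivial mixture of Dirichlet rules. An agent that is unsure which Dirichlet rule is correct therefore cannot learn their average.

## 4 Undominated Agents

So far the counterfactual rule was given. We now consider a criticism of an agent that does not depend on which shift rule is correct.

A *book* is a finite list of continuous NDPs, each with a marked state. The agent is run separately for $T$ episodes in each. A *critic*, who may randomise, inspects each run and either passes or names an action $a$ for the marked state $s$.

Let $\pi[a,x]$ be $\pi$ with $\pi(\cdot\mid s)$ replaced by $(1-x)\pi(\cdot\mid s)+xe_a$. At responsiveness $x$, passing gains $0$ and naming $a$ gains

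$$\frac1T\sum_{t=1}^T\big(w_{\pi_t[a,x]}(s,a)-J(\pi_t)\big).$$

Let $g(x)$ be the critic's expected gain, summed over the book.

**Definition 4.** An agent is *dominated* if there are a book and $\varepsilon>0$ such that, for infinitely many $T$, some critic has $g(x)\ge\varepsilon$ for all $x\in[0,1]$.

For example, suppose an agent one-boxes at $b=2/3$ but two-boxes at $b=1/3$. Reversing both choices gains $(2/3-x)/2+(x-1/3)/2=1/6$, whatever $x$ is. Note that the same $x$ applies throughout the book. The condition thus asks the agent to be consistent across problems.

**Theorem 5.** *An agent is undominated if and only if there is a sequence $\rho_T\in[0,1]$, not depending on the NDP, such that*

$$R_T^{\rho_T}(N,s)=o(T)\quad\text{for every continuous NDP }N\text{ and every state }s.$$

*The sequence is unique up to $o(1)$. If $f_T$ converges in Newcomb's Problem for every $b$, then $\rho_T$ can be taken to be a constant $\rho$. In that case $f_T\to1$ for $b<\rho$ and $f_T\to0$ for $b>\rho$.*

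The proof is in Appendix C. It makes no assumption about the agent's memory, exploration or computing power.

Thus the bonus at which an undominated agent stops one-boxing determines a guarantee that it satisfies in every continuous NDP. If it stops at $b=1/4$, it has sublinear regret for a Beta(1, 3) responsiveness everywhere. The Dirichlet agents show that every threshold occurs.

The critic may also be allowed to name a mixed action $\sigma\in\Delta(A)$. Replace $e_a$ by $\sigma$ in the shift, and extend $w_\pi(s,\cdot)$ linearly. This defines *mixed domination* and, for shift rules, *mixed regret*.

**Proposition 6.** *Theorem 5 also holds for mixed domination and mixed regret. For each $\rho\in[0,1]$, some agent has sublinear mixed regret for $\nu_\rho$ in every continuous NDP.*

## 5 Convergence of Policies

For $0<\rho<1$, the Dirichlet agent keeps resampling its policy. One might hope for a convergent agent with the same guarantee. To rule this out we use a cyclic problem, in the spirit of the Repellor Problem of Bell et al. (2021).

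**Rock-Paper-Scissors with Rewarded Ties** is the bandit NDP with actions modulo 3 and

$$q_\pi(a)=\pi(a)+2\pi(a-1)-2\pi(a+1).$$

**Theorem 7.**

1. *Let $0<\rho<1$. If an agent has $\liminf_T R^\rho_T/T=0$ in this NDP, then its policy there almost surely does not converge.*
2. *Suppose an undominated agent's policy converges with positive probability in this NDP. Then $\rho_T\to0$ or $\rho_T\to1$. Moreover, in every continuous NDP, almost surely on the event that $\pi_t$ has a limit $\pi_\infty$:*
   - *if $\rho_T\to0$, then $\pi_\infty$ is strongly ratifiable on the states it visits;*
   - *if $\rho_T\to1$, then no replacement of $\pi_\infty$ at one state by a pure action increases $J$.*

*If the agent is undominated in the mixed sense, the last conclusion also covers mixed actions. In bandit NDPs it then says that $\pi_\infty$ is optimal.*

The proof is in Appendix D. In particular, consider agents that converge in all continuous bandit NDPs and are undominated in the mixed sense. Each of them either always reaches a ratifiable policy in those NDPs or always reaches an optimal one. Its behaviour in a single Newcomb problem tells us which.

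## 6 Discussion and Further Work

Learnability is a strong constraint on a decision theory. Of all distributions for the predictor's responsiveness, exactly one with each mean can be learned. Our results do not say which mean an agent should have.

Three restrictions matter. First, deviations change one state at a time, and we do not classify rules for joint deviations. Even in the causal case these behave differently (Mandal, 2026). Second, Definition 4 uses one responsiveness for the whole book. Letting it depend on the problem gives a weaker condition on agents, to which Theorem 5 does not apply. Third, the Dirichlet agent needs the environment to respond to the sampled policy. A predictor that sees only the mean $p$ calls for a different model.

## A Proof of Theorem 2

The upper bound uses the bandit algorithm Exp3-IX. It draws its action $a_t$ from a full-support distribution $p_t$ determined by its earlier actions and rewards.

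**Lemma 8.** *Suppose the reward vectors $Y_t\in[0,1]^k$ are chosen by an adaptive, possibly randomised adversary before $a_t$ is drawn. There is an absolute constant $C_0$ such that, for all $T$ and $\delta\in(0,1)$, with probability at least $1-\delta$ Exp3-IX satisfies*

$$\max_a\sum_{t\le T}\big(Y_t(a)-Y_t(a_t)\big)\le C_0\sqrt{kT\log k}\,\log(2/\delta).$$

*Proof.* See Neu (2015, Theorem 1), with the time-varying parameters given there. ∎

*Proof of Theorem 2.* Statement 3 clearly implies statement 1.

**Statement 2 implies statement 3.** For each $p$, fix a conjugate measure $m_p$ with mean $p$. Run one copy of Exp3-IX at each state $s$, and let $p^s_t$ be its distribution. In episode $t$ the agent does the following.

- It draws $\pi_t(\cdot\mid s)\sim m_{p_t^s}$ independently across states, and follows $\pi_t$.
- It lets $a^s_t$ be the first action taken at $s$, or a private draw from $\pi_t(\cdot\mid s)$ if $s$ is not visited.
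- It draws a bit whose mean is the return, and gives this bit to each copy as the reward of $a_t^s$.

We may regard all the $a^s_t$ as drawn before the episode. Only countably many distributions $p_t^s$ can occur, so the choice of $m_p$ raises no measurability issue.

Fix $s$, condition on the past, and write $p=p^s_t$. The action $a_t^s$ has law $p$, as Exp3-IX requires. By Equation 2, given $a_t^s=a$, the distribution $\pi_t(\cdot\mid s)$ has law $m_pK_a$. The draws at other states are unaffected by this conditioning.

We can therefore generate the episode in another order. For each $a$, simulate the policy, the episode and the bit $Y_t(a)$ from their conditional law given $a^s_t=a$. Then draw $a_t^s\sim p$ independently and keep the corresponding simulation. The copy at $s$ now faces an adversary as in Lemma 8.

Let $\mathcal F_{t-1}$ contain all earlier simulations and draws. Then

$$\mathbb E[Y_t(a)\mid\mathcal F_{t-1}]=\mathbb E[w^K_{\pi_t}(s,a)\mid\mathcal F_{t-1}],\qquad \mathbb E[Y_t(a^s_t)\mid\mathcal F_{t-1}]=\mathbb E[J(\pi_t)\mid\mathcal F_{t-1}].$$

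Hence

$$\sum_{t\le T}\big(w^K_{\pi_t}(s,a)-J(\pi_t)\big)=\sum_{t\le T}\big(Y_t(a)-Y_t(a_t^s)\big)+Z_T(a),$$

where $Z(a)$ is a martingale with increments in $[-2,2]$. Hoeffding's lemma gives $\mathbb E[\max_a Z_T(a)]_+\le2\sqrt{2T\log(k+1)}$. Integrating the tail bound in Lemma 8 controls the other term, and statement 3 follows.

**Failure of statement 2 gives linear regret.** Suppose $p$ is not the mean of a conjugate measure. For each probability measure $m$ on $\Delta(A)$, define a signed measure on $A\times\Delta(A)$ by

$$\Gamma_m(a,d\pi)=p(a)\,(mK_a)(d\pi)-\pi(a)\,m(d\pi).$$

If $\Gamma_m=0$, then comparing total masses shows that $m$ has mean $p$, and Equation 2 holds. So $\Gamma_m\ne0$ for every $m$.

Since $K$ is weakly continuous, $m\mapsto\Gamma_m$ is affine and weak-* continuous. Its image is therefore compact and convex. By Hahn–Banach separation, there are a continuous function $q$ and $c>0$ with $\int q\,d\Gamma_m\ge c$ for all $m$.

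Each $\Gamma_m$ has total mass $0$ and total variation at most $2$. At the cost of reducing $c$, we may thus rescale $q$ into $[1/3,2/3]$ and approximate it by polynomials with rational coefficients. This gives a polynomial bandit NDP. Taking $m=\delta_\pi$, we obtain

$$\sum_a p(a)\,q^K_\pi(a)-J(\pi)\ge c\qquad\text{for all }\pi.$$

Sum this along any sequence of policies. A maximum is at least an average, so the regret is at least $cT$. This proves the final claim, and shows that statement 1 implies statement 2. ∎

## B Proof of Theorem 3

We need three lemmas. For a measure $\nu$ on $[0,1]$, write $c_n=\int(1-x)^n\,\nu(dx)$.

**Lemma 9.** *$D_\rho(p)$ has mean $p$ and is conjugate for $\nu_\rho$.*

*Proof.* The cases $\rho\in\{0,1\}$ are immediate. Otherwise write $\pi=G/\sum_bG_b$, with independent $G_b\sim\mathrm{Gamma}(\theta p(b))$, where shape $0$ means $G_b=0$. This has mean $p$. If $p(a)=0$, both sides of Equation 2 vanish.

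If $p(a)>0$, multiplying the Dirichlet density by $\pi(a)/p(a)$ gives $\mathrm{Dirichlet}(\theta p+e_a)$. Adding an independent $E\sim\mathrm{Gamma}(1)$ to $G_a$ and normalising gives the same law. The resulting vector is $(1-x)\pi+xe_a$, where $x=E/(E+\sum_bG_b)$ has law $\mathrm{Beta}(1,\theta)$. Finally, $x$ is independent of $\pi$ because $\sum_bG_b$ is. ∎

**Lemma 10.** *Let $U$ be a random variable in $[0,1]$, and put $M_n=\mathbb EU^n$ and $L_n=\mathbb E(1-U)^n$. Suppose that for all $n\ge0$,*

$$M_{n+1}=M_n\big(1-\tfrac23c_n\big),\qquad L_{n+1}=L_n\big(1-\tfrac13c_n\big).\tag{3}$$

*Then $\nu=\nu_\rho$ with $\rho=1-c_1$. Moreover, Equation 3 holds whenever the law of $(U,1-U)$ has mean $(1/3,2/3)$ and is conjugate for the shift rule $\nu$.*

*Proof.* For the last claim, integrate $U^n$ against Equation 2 for the second action, and $(1-U)^n$ for the first. This gives

$$\mathbb E[(1-U)U^n]=\tfrac23c_nM_n,\qquad \mathbb E[U(1-U)^n]=\tfrac13c_nL_n,$$

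which is Equation 3.

Now assume Equation 3. If $c_1=0$, then $\nu=\delta_1$. So suppose $c_1>0$, and let $n\ge2$. By Equation 3, the numbers $M_j$ and $L_j$ with $j\le n$ are determined by $c_1,\dots,c_{n-1}$. The binomial theorem gives

$$L_{n+1}+(-1)^nM_{n+1}=\sum_{j=0}^n(-1)^j\binom{n+1}jM_j .$$

The left-hand side equals

$$L_n+(-1)^nM_n-\frac{c_n}{3}\big(L_n+2(-1)^nM_n\big).$$

The coefficient of $c_n$ is non-zero, because $c_0=1$ and $c_1>0$ imply

$$L_n=\frac23\prod_{j=1}^{n-1}\Big(1-\frac{c_j}3\Big)>\frac23\prod_{j=1}^{n-1}\Big(1-\frac{2c_j}3\Big)=2M_n>0 .$$

By induction, $c_1$ determines every $c_n$, and hence determines $\nu$. By Lemma 9 and the first paragraph, $\nu_{1-c_1}$ satisfies the hypothesis with the same $c_1$. Therefore $\nu=\nu_{1-c_1}$. ∎

**Lemma 11.** *Let $\kappa$ be a local rule, let $\nu=\kappa(0)$, and fix $z\in(0,1)$. Let $m_j$ be conjugate for $\kappa$ on an action set $A_j$, with mean $p_j$. Let $B_j\subset A_j$ satisfy $p_j(B_j)=z$ and $\max_{a\notin B_j}p_j(a)\to0$. If the law of $U=\pi(B_j)$ under $m_j$ converges weakly, the moments of its limit satisfy*

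$$M_{n+1}=M_n\big(1-(1-z)c_n\big)\qquad(n\ge0).$$

*Proof.* Let $a\notin B_j$, and let $U'$ be the mass of $B_j$ after applying the rule for $a$. When $\pi(a)<1$,

$$\mathbb E[(U')^n\mid\pi]=U^nh(\pi(a)),\qquad h(u)=\int\Big(\frac{1-u'}{1-u}\Big)^n\kappa(u,du').$$

The function $h$ is continuous at $0$, with $h(0)=c_n$. Both $(U')^n$ and $c_nU^n$ lie in $[0,1]$. So for $0<\eta<1$, Markov's inequality gives

$$|\mathbb E(U')^n-c_n\mathbb EU^n|\le\sup_{u\le\eta}|h(u)-c_n|+p_j(a)/\eta .$$

Letting $j\to\infty$ and then $\eta\to0$ shows that the left-hand side tends to $0$, uniformly in $a\notin B_j$.

Equation 2 gives $\mathbb E[\pi(a)U^n]=p_j(a)\,\mathbb E(U')^n$. Summing over $a\notin B_j$ yields

$$\mathbb E[(1-U)U^n]=(1-z)c_n\mathbb EU^n+o(1).$$

Passing to the limit proves the claim. ∎

*Proof of Theorem 3.* Statement 1 follows from Lemma 9 and Theorem 2. For any other shift rule, Lemma 10 shows that $(1/3,2/3)$ is not the mean of a conjugate measure. Theorem 2 then gives statement 2.

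For statement 3, note that if $\kappa(0)=\delta_1$ then every $D_1(p)$ is conjugate for $\kappa$. Together with statement 1, this proves sufficiency.

For necessity, let $\kappa$ be learnable on all action sets. By Theorem 2, conjugate measures of every mean exist. We pass to weakly convergent subsequences where needed.

First take $3j$ actions with uniform mean, and let $B_j$ contain $j$ of them. Applying Lemma 11 to $B_j$ and to its complement gives Equation 3. By Lemma 10, $\kappa(0)=\nu_\rho$ for some $\rho$. If $\rho=1$ we are done, so suppose $\rho<1$.

Next fix $z\in(0,1)$. Take one action $a^*$ with mean probability $z$, and $j$ others with mean probability $(1-z)/j$ each. Lemma 11 with $B_j=\{a^*\}$ determines all moments of the limiting law $\lambda_z$ of $\pi(a^*)$.

- If $\rho=0$, then $c_n=1$, so $\lambda_z=\delta_z$.
- If $\rho>0$, then $c_n=\theta/(\theta+n)$ and $M_{n+1}=M_n(\theta z+n)/(\theta+n)$. So $\lambda_z=\mathrm{Beta}(\theta z,\theta(1-z))$.

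Let $\varphi$ be continuous on $[0,1]$, and write $\kappa\varphi(u)=\int\varphi(u')\,\kappa(u,du')$, which is also continuous. Equation 2 for $a^*$ passes to the limit and gives

$$\int u\varphi(u)\,\lambda_z(du)=z\int\kappa\varphi\,d\lambda_z .$$

By Lemma 9, the same identity holds for the kernel $\kappa_\rho$ of the Dirichlet rule. Thus $\psi=\kappa\varphi-\kappa_\rho\varphi$ is continuous and has $\int\psi\,d\lambda_z=0$ for all $z\in(0,1)$.

If $\rho=0$, this says $\psi=0$. Otherwise substitute $u=e^y/(1+e^y)$ to get

$$\int_{\mathbb R}\psi(u)(1-u)^\theta e^{\theta zy}\,dy=0\qquad(0<z<1).$$

These integrals converge absolutely. Uniqueness of the two-sided Laplace transform gives $\psi=0$. As $\varphi$ was arbitrary, $\kappa=\kappa_\rho$. ∎

## C Proof of Theorem 5 and Proposition 6

Fix an agent. We treat the pure and mixed versions together, letting $\sigma$ range over the allowed deviations. Mixed regret is at least pure regret, so Equation 1 and statement 2 of Theorem 3 apply to both.

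For a book $F$, let $d_T(F)=\sup_g\min_xg(x)$, where the supremum is over the gain functions of all critics. Since the critic may pass, $d_T(F)\ge0$. The agent is undominated exactly when $d_T(F)\to0$ for every $F$.

**Lemma 12.** $\displaystyle d_T(F)=\min_\nu\sum_{(N,s)\in F}R_T^\nu(N,s)/T$.

*Proof.* Since critics may randomise, their gain functions form a convex subset of $C[0,1]$. The probability measures on $[0,1]$ form a weakly compact convex set, and $\int g\,d\nu$ is affine and continuous in each argument. Sion's (1958) minimax theorem gives

$$d_T(F)=\sup_g\min_\nu\int g\,d\nu=\min_\nu\sup_g\int g\,d\nu .$$

For fixed $\nu$, the best critic names a deviation of greatest $\nu$-averaged gain in each run, and passes if that gain is negative. In the mixed case, a countable dense set of deviations gives the same supremum. That supremum is the stated sum. ∎

**Lemma 13.** *If $N$ is continuous and $\nu^j\to\nu$ weakly, then $\sup_T|R_T^{\nu^j}(N,s)-R_T^\nu(N,s)|/T\to0$.*

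*Proof.* The functions $x\mapsto w_{\pi[\sigma,x]}(s,\sigma)$, indexed by $\pi$ and $\sigma$, are bounded and equicontinuous. Their integrals against $\nu^j$ therefore converge uniformly in $\pi$ and $\sigma$. ∎

*Proof of Theorem 5.* If a sequence $\rho_T$ as in the theorem exists, Lemma 12 gives $d_T(F)\to0$ for every book.

Conversely, let the agent be undominated. Let $\mathcal L_0$ be the countable family of two-action polynomial bandit NDPs. It includes Newcomb's Problem for every rational $b$.

**Countable families.** Let $\mathcal L\supseteq\mathcal L_0$ be any countable family of continuous NDPs with marked states. We first find a sequence that works on $\mathcal L$.

Let $F_n$ consist of its first $n$ members. Choose $n_T\to\infty$ so slowly that $d_T(F_{n_T})\to0$. Let $\nu^T$ attain the minimum in Lemma 12 for $F_{n_T}$, and let $\rho_T$ be its mean. Regret is non-negative, so $R_T^{\nu^T}=o(T)$ on each member of $\mathcal L$.

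Consider a subsequence along which $\nu^T\to\nu$ weakly. By Lemma 13, $R^\nu_T/T\to0$ along it, on each member of $\mathcal L$. Since $\mathcal L\supseteq\mathcal L_0$, statement 2 of Theorem 3 forces $\nu=\nu_\rho$ for some $\rho$. Then $\rho_T\to\rho$ and $\nu_{\rho_T}\to\nu$ along the subsequence. Lemma 13 now gives $R_T^{\rho_T}/T\to0$ along it.

Every subsequence has a further subsequence of this kind. Hence $R_T^{\rho_T}=o(T)$ on each member of $\mathcal L$.

**Uniqueness.** Suppose $\rho_T$ and $\rho'_T$ both work on $\mathcal L_0$, but their difference does not tend to $0$. Then along a subsequence they converge to limits on opposite sides of some rational $b\in(0,1)$. Equation 1 gives both $f_T\to0$ and $f_T\to1$ along that subsequence, a contradiction.

**All NDPs.** Fix a sequence $\rho_T$ that works on $\mathcal L_0$, and let $(N,s)$ be any continuous NDP with a marked state. Some sequence $\rho'_T$ works on $\mathcal L_0\cup\{(N,s)\}$, and $\rho_T-\rho_T'\to0$ by uniqueness. Applying Lemma 13 along subsequences on which $\rho_T$ converges gives $R_T^{\rho_T}(N,s)=o(T)$.

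Finally, if $\liminf\rho_T<b<\limsup\rho_T$, then Equation 1 shows that $f_T$ has both $0$ and $1$ as limit points. So if $f_T$ converges for every $b$, then $\rho_T$ converges. By Lemma 13 we may replace it by its limit, and Equation 1 gives the threshold. ∎

*Proof of Proposition 6.* The proof above covers the first claim. For the second, let $\Sigma_j\subset\Delta(A)$ be increasing sets with dense union and $|\Sigma_j|=j+1$. Divide time into epochs of length $2^j$, for $j\ge1$.

In epoch $j$, restart Exp3-IX at each state with arm set $\Sigma_j$. When a copy proposes $p$, draw $v\sim D_\rho(p)$ and set $\pi_t(\cdot\mid s)=\sum_\sigma v(\sigma)\sigma$. Generate the first action at $s$ by drawing $\sigma\sim v$ and then $a\sim\sigma$, and report $\sigma$ as the arm played.

By Lemma 9, conditioning on $\sigma$ shifts $v$ towards $e_\sigma$ by a $\nu_\rho$-distributed fraction. By linearity, it shifts $\pi_t(\cdot\mid s)$ towards $\sigma$ by the same fraction. The argument of Appendix A therefore bounds the regret against $\Sigma_j$, over any initial part of the epoch, by $C\sqrt{(j+1)2^j\log(j+1)}$.

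In a continuous NDP, passing from $\Sigma_j$ to $\Delta(A)$ adds $o(2^j)$, by uniform continuity. Regret is subadditive over epochs, so the total is $o(T)$. ∎

## D Proof of Theorem 7

*Proof.* For a continuous NDP and a state $s$, let

$$G_\rho(\pi)=\max_\sigma w_\pi^{\nu_\rho}(s,\sigma)-J(\pi),$$

where $\sigma$ ranges over the allowed deviations. Let $E$ be the event that $\pi_t$ converges. On $E$, the time-averaged gain of each deviation converges to its gain at $\pi_\infty$, uniformly in $\sigma$. Fatou's lemma gives

$$\liminf_TR_T^\rho/T\ \ge\ \mathbb E\big[\mathbf 1_E\,[G_\rho(\pi_\infty)]_+\big].\tag{4}$$

**Statement 1.** In Rock-Paper-Scissors with Rewarded Ties, before rescaling, we have $J(\pi)=\|\pi\|_2^2$ and $q^{\nu_\rho}_\pi(a)=(1-\rho)q_\pi(a)+\rho$. Averaging over $a\sim\pi$ shows that

$$G_\rho(\pi)\ge\rho\,(1-\|\pi\|_2^2),$$

which is positive unless $\pi$ is pure. At $\pi=e_a$, switching to $a+1$ gains $2(1-\rho)+\rho-1=1-\rho>0$. So $G_\rho$ is positive everywhere, and Equation 4 forces $\mathbb P(E)=0$.

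**Statement 2.** Suppose $\rho_T$ had a limit point $\rho\in(0,1)$. Lemma 13 would give $\liminf_T R^\rho_T/T=0$ in this NDP, contradicting statement 1. So all limit points lie in $\{0,1\}$.

In Newcomb's Problem with $b=1/2$, Equation 1 then gives $f_T-\rho_T\to0$. Since $|f_{T+1}-f_T|\le1/(T+1)$, the limit points of $f_T$ form an interval. Hence $\rho_T$ converges to some $\rho\in\{0,1\}$.

By Lemma 13, $R_T^\rho=o(T)$ at every state of every continuous NDP. Equation 4 gives $G_\rho(\pi_\infty)\le0$ almost surely on $E$.

For $\rho=0$, this is strong ratifiability on the visited states, as noted in Section 2.1. For $\rho=1$, we have $w^{\nu_1}_\pi(s,\sigma)=J(\pi[\sigma,1])$. So no allowed replacement at a single state increases $J$, as claimed. ∎
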